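# Travelling waves and the critical gain for sliding mode control of the Hodgkin–Huxley cable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the gain $\rho$ of the relay feedback $-\rho\,\mathrm{sign}\,v$ must be to bring the potential of a sealed Hodgkin–Huxley cable exactly to rest in a time independent of its length $L$. The conductances are the standard ones, and the initial potential lies between the reversal potentials. For $\rho\ge2$, the worst reaching time is either bounded in $L$ or grows at least linearly. If the two recovery variables are slowed by a factor $\varepsilon$, the critical gain converges as $\varepsilon\to0$ to an explicit equal-area constant, numerically about $2010$. By comparison, a current of about $0.004$ holds the membrane at rest. For the original rate functions and capacitance $0.91$, every gain in $[20,50]$ lets a travelling wave pass, so the reaching time grows at least linearly in $L$.

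MSC2020 Subject classification: 35K57, 35C07, 35Q92, 93B52, 92C20

## 1. Introduction

The Hodgkin–Huxley model [7] describes the potential $v$ of a nerve fibre together with three gating variables $w=(n,m,h)$. Cavaterra, Enăchescu and Marinoschi [3] proved that a distributed relay feedback of sufficiently large gain drives $v$ to a prescribed target in finite time. Their bounds on the gain and on the time do not involve the length of the fibre. They point out that their bound on the gain is not sharp, and their simulations use much smaller gains. Related results for parabolic systems, such as [1] and [9], also obtain sliding by taking the control large. Here we determine how far the gain can be lowered when the target is the resting potential.

With the parameters of [3] and the target $v^*=0$, the closed loop is
$$Cv_t=\delta v_{xx}-I(v,w)-\rho\zeta,\qquad \zeta\in\mathrm{sign}\,v, \tag{1.1}$$
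$$y_t=\varepsilon_y\big(\alpha_y(v)(1-y)-\beta_y(v)y\big),\qquad y=n,m,h, \tag{1.2}$$
for $t>0$ and $0<x<L$, with $v_x=0$ at both ends. Here $\mathrm{sign}\,0=[-1,1]$, $C=0.91$, and
$$I(v,n,m,h)=36n^4(v+12)+120m^3h(v-115)+0.3(v-10.613),$$
$$\alpha_n=\frac{0.1-0.01v}{e^{1-0.1v}-1},\qquad \alpha_m=\frac{2.5-0.1v}{e^{2.5-0.1v}-1},\qquad \alpha_h=0.07e^{-v/20},$$
$$\beta_n=0.125e^{-v/80},\qquad \beta_m=4e^{-v/18},\qquad \beta_h=\frac1{e^{3-0.1v}+1}.$$
We take $\varepsilon_m=1$ and $\varepsilon_n=\varepsilon_h=\varepsilon\in(0,1]$, so the original model is $\varepsilon=1$. We assume $\rho\ge2$ throughout. Replacing $L$ by $L/\sqrt\delta$, we set $\delta=1$.

Initial data are *admissible* if $v(0)\in H^1(0,L)$, $-12\le v(0)\le115$, and the gates are continuous with values in $[0,1]$. By [3, Theorem 3.1] they give a unique solution, with continuous gates and $v\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$ for every $T$. The gates stay in $[0,1]$, and testing (1.1) with $(v-115)^+$ and $(v+12)^-$ shows that the bounds on $v$ persist. Define
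$$T(\rho,L)=\inf\{T>0:\ v\equiv0\text{ for }t\ge T,\text{ for all admissible data}\}\in[0,\infty],$$
$$\rho_c(\varepsilon)=\inf\{r\ge2:\ \sup_LT(\rho,L)<\infty\text{ for every }\rho>r\}.$$
The theorem of [3] gives $\rho_c\le A$, where $A>31000$ for this class of data.

Let $y_\infty=\alpha_y/(\alpha_y+\beta_y)$, and let $y_r=y_\infty(0)$ be the resting value of the gate $y$. Put
$$F(v)=-I(v,n_r,m_\infty(v),h_r),\qquad \rho_P=\max_{[0,115]}F,\qquad \rho_M=\max_{0<b\le115}\frac1b\int_0^bF(v)\,dv. \tag{1.3}$$
Thus $\rho_P$ is a peak inward current and $\rho_M$ is given by Maxwell's equal-area rule. Numerically, $F(0)\approx0.004$, $\rho_M\approx2010$ and $\rho_P\approx3578$. We shall prove that
$$\lim_{\varepsilon\to0}\rho_c(\varepsilon)=\rho_M,\qquad\qquad 50\le\rho_c(1)\le\rho_P .$$
The obstruction is a wave that invades tissue which is already sliding. For $\varepsilon=1$ it exists for every $\rho\in[20,50]$. This covers both positive gains simulated in [3] with $L=1$, so the behaviour observed there cannot hold uniformly in the length and the data. We do not determine $\rho_c(1)$ exactly, nor whether $T(\rho,L)$ is finite when it is unbounded in $L$.

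Shooting between profiles that escape upwards and downwards goes back to [7]. Hastings [6] and Carpenter [2] proved the existence of pulses for uncontrolled equations of this type with slowed recovery. In our setting the relay gives the wave a sharp leading edge, and the result for $\varepsilon=1$ uses no small parameter. The equal-area rule and front-like supersolutions are classical for scalar bistable equations [4]. The localized energy estimate in Section 3 follows an idea used for extended gradient systems [5].

Section 2 reduces the problem to solutions defined for all $t$ and $x$. Section 3 treats slow recovery and Section 4 the original model. The elementary inequalities needed in Section 4 are checked in Section 5.

**Notation.** We write $w_r=(n_r,m_r,h_r)\approx(0.31768,\,0.05293,\,0.59612)$ and
$$k_y=\alpha_y+\beta_y,\qquad I_r(v,m)=I(v,n_r,m,h_r),\qquad P(v,m)=\alpha_m(v)(1-m)-\beta_m(v)m .$$
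The functions $n_\infty,m_\infty$ are increasing and $h_\infty$ is decreasing. Both $I$ and $P$ are increasing in $v$. Positive constants $c,c'$ may change from line to line.

## 2. The system on the whole line

**Definition 2.1.** A *solution on* $(t_0,\infty)\times\mathbb R$ is a continuous pair $(v,w)$ with values in $[-12,115]\times[0,1]^3$ and $v_t,v_{xx}\in L^2_{\rm loc}$, satisfying (1.1)–(1.2) with a measurable $\zeta$. It is *entire* if $t_0=-\infty$, and *trivial* if $v\equiv0$.

Repeated even reflection turns a solution on $(0,L)$ into a solution on the line. We use three standard facts.

(a) *Gates.* By variation of constants, $y(t,x)$ is a weighted mean of an earlier value $y(t',x)$ and of the values $y_\infty(v(\tau,x))$, $t'<\tau<t$. The weight of $y(t',x)$ decays exponentially in $t-t'$. In an entire solution, $y$ therefore lies between the infimum and the supremum of $y_\infty(v)$.

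(b) *Compactness.* The function $Cv_t-v_{xx}$ is bounded in terms of $\rho$. By interior parabolic estimates [8, Ch. IV], $v_t$ and $v_{xx}$ are bounded in $L^p$ of unit squares in $\{t\ge t_0+1\}$ for each $p<\infty$. Hence $v$ and $v_x$ are uniformly bounded and Hölder continuous there. Together with (a), this shows that for fixed $\rho,\varepsilon$ every sequence of solutions with $t_0\to-\infty$ has a subsequence converging locally uniformly to an entire solution. The functions $\zeta$ converge weakly-star, and their limit belongs to $\mathrm{sign}\,v$.

(c) *Comparison.* Suppose that $v(t_1,\cdot)\le r+d$, and that $Cv_t-v_{xx}\le-\gamma<0$ on $\{v>r,\ t>t_1\}$. Then $v\le r$ for $t\ge t_1+Cd/\gamma$. As in [3], one compares $v$ with $z(t)=r+(d-\gamma(t-t_1)/C)^+$, here by testing with $e^{-|x|}(v-z)^+$. The same statement holds for $-v$.

**Theorem 2.1.** *Fix $\rho\ge2$ and $\varepsilon\in(0,1]$. If every entire solution is trivial, then $\sup_LT(\rho,L)<\infty$. Otherwise there are $c,c'>0$ such that*
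$$T(\rho,L)\ge cL-c'\qquad\text{for all }L>0. \tag{2.1}$$

**Proof.** In the first case, (a) and (b) show that $(v,w)\to(0,w_r)$ as $t\to\infty$, uniformly in $x$, $L$ and the data. Since $|I(0,w_r)|<0.01$, we have $|I|\le1$ after a fixed time. Now apply (c) to $\pm v$ with $r=0$ and $\gamma=\rho-1$.

In the second case, take an entire solution with $v(0,0)\ne0$, and let $T>T(\rho,L)$. Solve the cable problem on $(-L/2,L/2)$ from time $-T$ with data $(v,w)(-T,\cdot)$. Let $(\tilde v,\tilde w)$ be its reflected extension, so that $\tilde v(0,\cdot)=0$. Since sign is monotone and the other nonlinearities are Lipschitz on the range of the solutions, the function
$$Z(t)=\int_{\mathbb R}e^{-|x|}\big(C|v-\tilde v|^2+|w-\tilde w|^2\big)\,dx$$
satisfies $Z'\le\Lambda Z$, with $\Lambda$ independent of $L$ and $T$. Also $Z(-T)\le ce^{-L/2}$. Therefore
$$0<\int_{\mathbb R} e^{-|x|}v(0,x)^2dx\le ce^{\Lambda T-L/2},$$
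which gives (2.1). $\square$

**Lemma 2.2.** *If $\rho>432$, every nontrivial entire solution satisfies*
$$v\ge0,\qquad n\ge n_r,\qquad h\le h_r,\qquad F(\sup v)\ge\rho .$$
*In particular, $\rho_c(\varepsilon)\le\rho_P$ for every $\varepsilon\in(0,1]$.*

**Proof.** On $\{v<0\}$ we have $I\le36\cdot12=432$, so (c) gives $v\ge0$. Put $b=\sup v>0$. By (a), $n\ge n_r$, $h\le h_r$ and $m\le m_\infty(b)$. If $F(b)<\rho$, then $Cv_t-v_{xx}\le-\gamma$ on $\{v>b-\gamma\}$ for some small $\gamma>0$. Then (c) gives $v\le b-\gamma$, a contradiction. The last assertion follows from Theorem 2.1. $\square$

We look for entire solutions depending only on $s=t-x/\sqrt K$. For $0<\lambda<1$ let $\sigma_\lambda(V)=\max\{-1,\min\{1,1+V/\lambda\}\}$. Consider
$$\begin{gathered}V'=u,\qquad u'=K\big(Cu+I(V,w)+\rho\,\sigma_\lambda(V)\big),\\ V(0)=u(0)=0,\qquad w(0)=w_r,\end{gathered} \tag{2.2}$$
where $w(s)$ obeys (1.2) with $v=V$. The solution exists for all $s\ge0$. It does not depend on $\lambda$ as long as $V\ge0$.

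**Lemma 2.3.** *Suppose that, for some $K_1>0$ and all small $\lambda$, the solution of (2.2) with $K=K_1$ takes a value $V<-12$. Then there is a nontrivial entire solution depending only on $t-x/\sqrt K$, for some $K>0$, and equal to $(0,w_r)$ for $x\ge\sqrt K\,t$. Consequently (2.1) holds.*

**Proof.** If $V$ exceeds $115$, then $u$ and $u'$ are both positive at some time with $V>115$, and they remain positive. Likewise, if $V$ falls below $-12$, it stays below. These two events define disjoint open sets of values of $K$.

There is $s_0>0$, independent of $K$, such that $I(V,w)\ge I(0,w)\ge-1$ for $s\le s_0$, as long as $0\le V\le116$. On this interval $u'\ge K$. Hence $V$ exceeds $115$ for some large $K_2$ independent of $\lambda$.

By connectedness, some $K_\lambda$ between $K_1$ and $K_2$ gives $-12\le V\le115$ for all $s\ge0$. Along a sequence $\lambda\to0$, the numbers $K_\lambda$ converge, the profiles converge in $C^1_{\rm loc}$, and $\sigma_\lambda(V)$ converges weakly-star to a selection of $\mathrm{sign}\,V$. The limit satisfies $V\ge Ks^2/2$ for small $s>0$. Extend it to $s<0$ by $(0,w_r)$, with $\zeta=F(0)/\rho$. $\square$

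## 3. The system with slow recovery

Put $F_a(v)=-I(v,n_r,m_\infty(v),h_\infty(a))$, so that $F_0=F$. We first show that the equal-area value is largest for a membrane adapted to rest.

**Lemma 3.1.** *For $0\le a<b\le115$ we have $\int_a^bF_a\le\rho_M(b-a)$.*

**Proof.** We have $F=120h_rm_\infty^3(115-v)-Q(v)$, where $Q(v)\approx0.667v+1.216$ is positive. Bounding the monotone factors at the ends of intervals of length $5$ gives
$$\frac1{85}\int_0^{85}F>1760,\qquad \rho_P<3910,\qquad F<1680\ \text{ on }[0,30],\qquad F>-8\ \text{ on }[0,10].$$
In particular $\rho_M>1760$. With $\theta=h_\infty(a)/h_r\le1$ we have $F_a\le\theta F$. This settles the case $b\le30$. It also settles $a\ge10$, since then $\theta<0.441$.

If $a\le10$ and $b\ge30$, then
$$\frac1{b-a}\int_a^bF\le\frac{\rho_Mb+8a}{b-a}\le\rho_M(1+0.051a).$$
On $[0,10]$ we have $(\log(\beta_h/\alpha_h))'=0.05+0.1(1-\beta_h)>0.138$. Thus $1/\theta\ge1+0.138(1-h_r)a\ge1+0.055a$, which completes the proof. $\square$

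**Theorem 3.2.** (i) *If $2\le\rho<\rho_M$, then (2.1) holds for all sufficiently small $\varepsilon$.*

(ii) *If $\rho_1>\rho_M$, then for all sufficiently small $\varepsilon$ we have $\sup_LT(\rho,L)<\infty$ for every $\rho\ge\rho_1$.*

*Consequently $\rho_c(\varepsilon)\to\rho_M$ as $\varepsilon\to0$.*

**Proof of (i).** First take $\varepsilon=0$ in (2.2), and let $K$ be small. Put $\Pi(v)=\rho v-\int_0^vF$, and choose $b\in(0,115)$ with $\Pi(b)<0$. Let $(0,s_1)$ be the maximal interval on which $u>0$ and $V<b$. There
$$\frac{u^2}{2K}=\Pi(V)+R,\qquad R=\int_0^V\big(Cu+I_r(v,m)-I_r(v,m_\infty(v))\big)\,dv .$$
This identity gives $u\le c\sqrt K$. The difference $d=m_\infty(V)-m$ solves $d'=m_\infty'(V)u-k_md$ with $d(0)=0$, so $0<d\le c\sqrt K$. Hence $R$ is increasing and $0<R\le c\sqrt K$. For small $K$, therefore, $V$ stays away from $b$.

If $s_1=\infty$, then $V$ tends to a critical point of $\Pi$ with critical value in $[-c\sqrt K,0)$. The analytic function $\Pi$ has finitely many critical values on $[0,b]$, so this is impossible for small $K$. Fix such a $K$.

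Then $u(s_1)=0$ and $u'(s_1)\le0$. If $u'(s_1)=0$, then $u''(s_1)=K\,\partial_mI_r\,m'<0$. In both cases $V$ begins to descend from $V_1=V(s_1)$. Use arrows for values at the same level $v$ during the ascent and the descent. We have
$$m_\downarrow(v)\ge\min\{m(s_1),m_\infty(v)\}\ge m_\uparrow(v),$$
so $I_\downarrow\le I_\uparrow$. Integrating $u\,du/dV=K(Cu+I+\rho)$ on both branches gives
$$u_\downarrow(v)^2\ge u_\uparrow(v)^2+2KC\int_v^{V_1}u_\uparrow .$$
Thus $V$ returns to $0$ with velocity $-u_0<0$.

For small $\varepsilon>0$, continuous dependence gives a return to $0$ with $u<-u_0/2$ and $n$ close to $n_r$. If $n\le0.33$ and $-12\le V\le0$, then $I<2\le\rho$. The speed lost in the layer $-2\lambda\le V\le0$ is therefore $O(\lambda)$, and $u'<0$ below this layer. So $V$ crosses $-12$ within a bounded time, during which $n$ changes by $O(\varepsilon)$ and stays below $0.33$. Lemma 2.3 applies.

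**Proof of (ii).** Write $\rho_1=\rho_M+2\gamma$. By Theorem 2.1 and Lemma 2.2, it suffices to exclude nontrivial entire solutions for $\rho_1\le\rho\le\rho_P$. These have $v\ge0$, $n\ge n_r$ and $h\le h_r$.

*Step 1. A quiet interval expands.* Solve $\phi''=\rho_M+\gamma-F(\phi)$ with $\phi(0)=\phi'(0)=0$. Since $\phi'^2/2\ge\gamma\phi$, the solution increases and reaches $115$ at some $R>0$. Extend it by zero on the left, and as a nondecreasing, eventually constant $C^2$ function on the right. For $t\ge0$ put
$$\hat v=\eta+\phi(|x|-\omega t),\qquad \hat m=m_\infty(\hat v)+\eta .$$
Choose first $\eta\in(0,1)$ and then $\omega>0$ small, independently of $\varepsilon$ and $\rho$. Then $\hat m_t-P(\hat v,\hat m)\ge\eta k_m-c\omega\ge0$. Where $\hat v\le115$, we also have
$$C\hat v_t-\hat v_{xx}+I_r(\hat v,\hat m)+\rho\ge\gamma-c(\eta+\omega)\ge0 .$$

Call $(t_0,x_0)$ *quiet* if $v(t_0,x)<\eta$ and $m(t_0,x)<m_r+\eta$ for $|x-x_0|\le R$. Suppose the origin is quiet. The functions $z_1=(v-\hat v)^+$ and $z_2=(m-\hat m)^+$ vanish at $t=0$ and wherever $\hat v\ge115$. On $\{z_1>0\}$ we have $\zeta=1$ and $I(v,w)\ge I_r(v,m)$. Hence
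$$C(v-\hat v)_t-(v-\hat v)_{xx}\le cz_2\ \text{ on }\{z_1>0\},\qquad (z_2)_t\le cz_1 .$$
An $L^2$ estimate and Gronwall's lemma give $z_1=z_2=0$. So a quiet point forces $v\le\eta$ in the cone $|x-x_0|\le\omega(t-t_0)$.

By Lemma 2.2, a nontrivial entire solution has $v(t_1,x_1)>1$ at some point. The backward cone of that point contains no quiet point. Taking a limit of the translates centred at $(t_1-j,x_1)$, $j\to\infty$, we obtain an entire solution with no quiet points.

If (ii) fails, we therefore have entire solutions $(v_j,w_j)$ without quiet points, with $\varepsilon_j\to0$ and $\rho_j\in[\rho_1,\rho_P]$.

*Step 2. The potential is nearly stationary at most times.* We omit $j$ in this step. The function $B(v)=115v-v^2/2$ is increasing on $[0,115]$. Set
$$W(v,w)=\rho v+\int_0^vI(r,w)\,dr+360h\int_{m_r}^m\mu^2B(m_\infty^{-1}(\mu))\,d\mu .$$
Then $W_v=\rho+I$ and $W_m=360hm^2\big(B(m_\infty^{-1}(m))-B(v)\big)$, so $W_mm_t\le0$. Also $|W_nn_t+W_hh_t|\le c\varepsilon$. Since $v_t=0$ a.e. on $\{v=0\}$, we have $(W_v-v_{xx})v_t=-Cv_t^2$ a.e.

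Let $\chi=e^{-\sqrt\varepsilon|x|}$ and $\mathcal E=\int\chi(v_x^2/2+W)\,dx$. Since $v_x$ is bounded, $|\mathcal E|\le c/\sqrt\varepsilon$ and
$$\mathcal E'\le-C\int\chi v_t^2+\sqrt\varepsilon\int\chi|v_xv_t|+c\sqrt\varepsilon\le-\frac C2\int\chi v_t^2+c\sqrt\varepsilon .$$
Therefore
$$\int_{-2/\varepsilon}^{1/\varepsilon}\int_{\mathbb R}\chi v_t^2\,dx\,dt\le c/\sqrt\varepsilon . \tag{3.1}$$

*Step 3. A quiet point exists.* Along a subsequence, $\sup h_j\to h_\infty(a)$ for some $a\in[0,115]$. After translation, $h_j(0,0)\to h_\infty(a)$ as well. Choose $\kappa>0$ so that $F_a\le F_{a'}+\gamma$ on $[0,115]$ whenever $0\le a'\le a+\kappa$. Let
$$S_j=\{t\in[-1/\varepsilon_j,0]:\ v_j(t,0)\le a+\kappa\}.$$
Apply (a) to $h_j(0,0)$ on $[-1/\varepsilon_j,0]$. The weights of $h_\infty(v_j(t,0))$ have density between $c\varepsilon_j$ and $c'\varepsilon_j$. If $\varepsilon_j|S_j|\to0$ along a subsequence, we would get $\lim h_j(0,0)<h_\infty(a)$. Hence $|S_j|\ge c/\varepsilon_j$ for large $j$.

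By (3.1) and Fubini's theorem, there is $t_j\in S_j$ with
$$\int_{|t-t_j|\le\varepsilon_j^{-1/4}}\int_{\mathbb R}\chi_j\,(v_j)_t^2\,dx\,dt\le c\,\varepsilon_j^{1/4}.$$
By the estimates in (b), a subsequence of $v_j(t_j+t,x)$ converges locally uniformly to a function $U(x)\in C^{1,1}$, with $0\le U\le115$ and $U(0)\le a+\kappa$. By (a), $m_j(t_j+t,x)\to m_\infty(U(x))$. Passing to the limit in (1.1) gives
$$U''\ge\rho_1-F_a(U)\quad\text{on }\{U>0\}. \tag{3.2}$$

Suppose $U\not\equiv0$. Then $U(x_1)=a'\in(0,a+\kappa]$ at some point, and after reflection $U'(x_1)\ge0$. Lemma 3.1 gives $F_{a'}(a')\le\rho_M$, so $U''>0$ near $x_1$. To the right of $x_1$, as long as $U'>0$, the same lemma and (3.2) give
$$\tfrac12U'^2\ge\int_{a'}^U(\rho_M+\gamma-F_{a'})\ge\gamma(U-a').$$
This contradicts the boundedness of $U$. Thus $U\equiv0$, and $(t_j,0)$ is quiet for large $j$, a contradiction. $\square$

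**Remark.** The value $\rho_M$ is due to propagation. For each $\rho>432$ and small $\varepsilon$, all admissible data independent of $x$ reach the sliding mode in a uniformly bounded time. Indeed, the proof of (ii) applies to such solutions with $\phi=0$ and $U$ constant. Lemma 3.1 is replaced by $F_v(v)\le13800\,h_\infty(v)m_\infty(v)^3<420$, which follows from monotonicity on $[0,20]$, $[20,30]$ and $[30,115]$.

## 4. The original system

**Theorem 4.1.** *Let $\varepsilon=1$ and $20\le\rho\le50$. Then (1.1)–(1.2) has a nontrivial bounded travelling wave that equals $(0,w_r)$ ahead of its leading edge, and (2.1) holds. In particular, $\rho_c(1)\ge50$.*

The idea is to select $K$ by continuity, so that the profile is forced through a region where the sodium current is strong. Put $m_*=9/13$ and
$$H(m)=0.6-0.45m,\qquad N(m)=0.31+0.27m,\qquad \Phi(v,m)=-I(v,N(m),m,H(m)).$$
We use the following barriers:
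$$\overline m(v)=0.053+0.003v+\frac{v^2}{4500}\quad\text{on }[0,23],\qquad \ell(v)=\frac{v-5}{65}\quad\text{on }[23,50],$$
$$\underline m(v)=0.05+\frac v{1000}+\frac{v^2}{5200},\qquad \overline u(v)=59-\frac{(v-34)^2}{23}\quad\text{on }[0,50].$$
The last two are continued by constants to $[50,55]$. Let $\Gamma(m)=\max\{23,\,5+65m\}$ and
$$D_1=\{0\le v\le23,\ 0\le m\le\overline m(v)\},\qquad D_2=\{0\le m\le m_*,\ \Gamma(m)\le v\le115\}.$$
Finally, define
$$e(v)=\int_0^v\big(20+6C\sqrt r+I_r(r,\overline m(r))\big)dr,\qquad X(v)=\int_0^v\big(C\overline u(r)-\Phi(r,\underline m(r))\big)dr,$$
$$\overline E=\max\{20v+X,\ 30v+0.6X\},\qquad p(v)=P(v,\ell(v)),\qquad f=\Phi(v,\ell)-50-65Cp,$$
$$f_h(v,m)=0.45P+\alpha_h(1-H)-\beta_hH,\qquad f_n(v,m)=0.27P-\alpha_n(1-N)+\beta_nN .$$
The following facts about these explicit functions are proved in Section 5.

**Lemma 4.2.**

(i) *On $(0,23]$ we have $18v<e<45v$ and $P(v,\overline m)<\overline m'\sqrt{2e}$. Also $\sqrt{2e(23)}>33$.*

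(ii) *We have $f_h,f_n>0$ on $D_1\cup D_2$, and $P>0.1$ on $D_2$.*

(iii) *On $[23,50]$ we have $f>0$ and $0.6f+65^2pp'>0$. Also $65p(50)<43.3$.*

(iv) *On $[0,55]$ we have $P(v,\underline m)>\underline m'\,\overline u$ and $\overline E<\overline u^2/2$, and $\Phi(v,\cdot)$ is increasing on $[\underline m(v),m_*]$. On $[50,55]$ we have $\overline E\le460-150(v-50)$.*

**Proof of Theorem 4.1.** In (2.2) write
$$g=120m^3h,\qquad q=36n^4,\qquad J=Cu+I+\rho .$$
Thus $u'\le KJ$, with equality when $V\ge0$. As long as $V$ has stayed nonnegative, $n\ge n_r$ and $h\le h_r$, so $I\ge I_r(V,m)$ for $V\le115$. We consider only
$$K\ge K_0:=\frac{45}{\rho+25}\in[0.6,1].$$

*Step 1. The initial rise.* For small $s>0$ we have $u>6\sqrt V$ and $m<\overline m(V)$. While these inequalities hold and $V\le23$,
$$\frac{u^2}2=K\int_0^VJ\,dv\ge K_0\big((\rho-20)V+e(V)\big)=45V-K_0\big(45V-e(V)\big)\ge e(V).$$
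By Lemma 4.2(i), neither inequality can fail. So $V$ increases to $23$ at a time $s_b$, with $u(s_b)>33$ and $m(s_b)<0.24$.

Initially $h>H(m)$ and $n<N(m)$. At a zero of $h-H(m)$ its derivative is $f_h$, and at a zero of $N(m)-n$ its derivative is $f_n$. By Lemma 4.2(ii), as long as $(V,m)$ stays in $D_1\cup D_2$,
$$h\ge H(m),\qquad n\le N(m),\qquad I\le-\Phi(V,m). \tag{4.1}$$

*Step 2. The choice of $K$.* We claim that there are $K\ge K_0$ and a time $s_*$, with $V>0$ on $(0,s_*]$, at which
$$m=m_*,\quad h\ge0.2884,\quad n\le0.497,\quad 50\le V<55,\quad (u^+)^2\le380(55-V). \tag{4.2}$$

Call $K$ *high* if $V>\Gamma(m)$ after $s_b$, up to and including the first time $s_*$ at which $m=m_*$. During this period $m'>0.1$, so $s_*-s_b<7$. The crossings at $s_b$ and $s_*$ are transversal, so being high is an open condition. Every large $K$ is high, because $V$ then rises past $115$ in time $O(K^{-1/2})$ and never returns.

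*Suppose first that $K_0$ is not high.* Let $K$ be the largest value that is not high. Then $V\ge\Gamma(m)$ on $[s_b,s_*]$, with equality at some $s\in(s_b,s_*]$. Up to that time $V\le115$, so (4.1) holds.

If $V(s)=23$, then $m(s)\le18/65$, $u(s)=0$ and $J(s)\ge0$. By (4.1), this gives $92g(s)\le\rho+32$. Let $s_1$ maximize $u$ on $[s_b,s]$. There $u>33$, $J\le0$, $V\ge23$ and $n\ge n_r$, which gives $92g(s_1)\ge\rho+46$. But $g'/g\ge3P/m-\beta_h>0$ on $[s_b,s]$, a contradiction.

If $23<V(s)<50$, then $V-5-65m$ has an interior minimum at $s$. Hence $u=65p(V)$ and $u'\ge65^2pp'$. On the other hand, (4.1) gives $u'\le-Kf\le-0.6f$. This contradicts Lemma 4.2(iii).

So $s=s_*$, $V=50$ and $u\le65p(50)<43.3$. This gives (4.2).

*Suppose now that $K_0$ is high.* Take $K=K_0$ and put
$$E(v)=K_0(\rho v+X(v))=45v+K_0(X(v)-25v)\le\overline E(v).$$
Initially $V<55$, $m>\underline m(V)$ and $u<\overline u(V)$. While these inequalities hold and $s\le s_*$, (4.1) and Lemma 4.2(iv) give $u'\le E'(V)$. Thus $u^2/2-E(V)$ is nonincreasing on each interval where $u>0$.

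The zeros of $u$ are isolated, by analyticity. Each such interval after the first starts at a level that has already been visited. Induction over the intervals gives
$$(u^+)^2/2\le E(V).$$
By Lemma 4.2(iv), none of the three strict inequalities can fail. At $s_*$ we have $V>50$ and $(u^+)^2\le920-300(V-50)$. Again (4.2) follows.

*Step 3. The descent.* Put $\tau=s-s_*$. As long as $\tau\le0.6$ and $40\le V\le55$, the monotonicity of the rates gives
$$m\ge0.8166-0.1243e^{-2.364\tau},\quad h\ge0.2884e^{-0.925\tau},\quad n\le0.8787-0.3817e^{-0.518\tau}.$$
On $[0,0.6]$, the resulting lower bound for $g$ is log-concave and the upper bound for $q$ is convex. Their endpoint values yield
$$g\ge11.48e^{-0.287\tau}\ge11.48-3.3\tau,\qquad q\le2.2+4.1\tau .$$
While also $u\le45$, we obtain
$$J\le45C+50+13.4+67q-60g\le-437+473\tau,\qquad u'\le-262+284\tau .$$
So $u$ decreases and is negative by $\tau=0.2$. Until then $u'\le-205$, so (4.2) keeps $V$ below $55$. If $V$ stayed above $40$, then at $\tau=0.6$ we would have
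$$V\le V(s_*)+0.6\,u(s_*)^+-36.9\le76.2-36.9<40 .$$
Hence $V$ reaches $40$ by this time, with $g\ge9.5$ and $n\le0.6$.

During the descent from $50$ to $40$,
$$J\le50+0.3(V-10.613)+4.66(V+12)-9.5(115-V).$$
The right side has mean less than $-339$ on $[40,50]$. So at $V=40$ we have $u^2/(2K)>3390$, and in particular $u<-63$.

While $u\le-63$ and $V\ge15$, less than $0.4$ further units of time pass. Since $n'\le0.081$ whenever $n\ge0.6$, we have $n\le0.633$ and $q\le5.8$. Moreover $g'\ge-(3\beta_m+\beta_h)g$, and
$$\int_{25}^{40}(3\beta_m+\beta_h)\,dv<39,\qquad\int_{15}^{40}(3\beta_m+\beta_h)\,dv<82 .$$
Thus $g\ge5.1$ for $V\ge25$, and $g\ge2.5$ for $V\ge15$. It follows that $J<-72$ on $[25,40]$ and $J<0$ on $[15,25]$. So $u$ keeps decreasing, and $u^2/(2K)>4470$ at $V=15$.

Below $15$, the bound $n\le0.633$ persists because $n_\infty(15)<0.6$. While $u<0$ we therefore have $J\le51.4+5.8(V+12)$. The integral of this bound over $[-12,15]$ is less than $3510$. Hence $V$ crosses $-12$, for every $\lambda$, and Lemma 2.3 completes the proof. $\square$

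## 5. Numerical bounds

Only values of elementary functions and their explicit integrals are needed here. No differential equation is integrated numerically.

**Proof of Lemma 4.2.** The function $\overline m^3(115-v)$ is convex on $[0,23]$, since $\overline m'/\overline m>1/92$. Hence $e(v)/v$ is concave. Its limit at $0$ exceeds $19.9$, and
$$e\approx23.8,\ 145.1,\ 323.2,\ 492.7,\ 583.8,\ 550.3\quad\text{at }v=1,5,10,15,20,23 .$$
It follows that $18v<e<45v$. The function $\sqrt{2e}$ is also concave, being the geometric mean of $2v$ and $e/v$. It therefore dominates the piecewise linear function $z$ with $z(0)=0$ and values $6.6,17,25,31,34,33$ at these nodes. Put
$$f_1=\overline m'z-P(v,\overline m),\qquad f_2=P(v,\underline m)-\underline m'\,\overline u,\qquad f_3=\overline u^2/2-\overline E .$$

The table gives lower bounds at the nodes, and an upper bound $M$ for the second derivative between nodes. For $f_3$, the bound $M$ applies to both polynomials whose minimum is $f_3$. For $f_1$ there is an extra node, with $10^3f_1(1)>9$, and $M=8$ on $[0,1]$.

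| $v$ | 0 | 5 | 10 | 15 | 20 | 23 | 25 | 30 | 35 | 40 | 45 | 50 | $M$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $10^3f_1$ | 0.2 | 21 | 42 | 61 | 54 | 16 | | | | | | | 4 |
| $10^3f_h(v,\overline m)$ | 2.2 | 10 | 17 | 25 | 32 | 36 | | | | | | | 1.5 |
| $10^3f_n(v,\overline m)$ | 1.1 | 5 | 10 | 18 | 29 | 36 | | | | | | | 0.8 |
| $10^3f_h(v,\ell)$ | | | | | | 8 | 9 | 16 | 27 | 40 | 50 | 49 | 1.5 |
| $10^3f_n(v,\ell)$ | | | | | | 19 | 22 | 32 | 39 | 40 | 30 | 8 | 0.8 |
| $f$ | | | | | | 9 | 36 | 118 | 217 | 324 | 425 | 509 | 2 |
| $10^3f_2$ | 3 | 47 | 50 | 37 | 25 | | 21 | 26 | 38 | 49 | 49 | 28 | 3 |
| $f_3$ | 38 | 52 | 134 | 194 | 197 | | 147 | 84 | 91 | 116 | 277 | 701 | $8+v/2$ |

The bounds $M$ follow by differentiating and estimating each term on each interval, using $0<\alpha_m''\le1/600$ and
$$\frac{d^2}{dv^2}P(v,m(v))=\alpha_m''(1-m)-\frac{\beta_mm}{324}-2k_m'm'-k_mm''.$$
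A function with second derivative at most $M$ on $[a,b]$ is at least its chord minus $\frac M2(v-a)(b-v)$. In every row this quadratic is positive on every interval. So all the tabulated functions are positive, and $f>200$ on $[35,50]$. In particular, (i) holds.

For (iii), note that $p'=\alpha_m'(1-\ell)+\beta_m\ell/18-k_m/65$. The functions $\alpha_m$ and $k_m$ are convex, with $\alpha_m'(23)>0.0466$ and $\alpha_m'(35)>0.066$. Endpoint bounds give $p'>0$ on $[23,35]$ and $p'>-0.026$ on $[35,50]$. We have
$$p(23)>0.344,\qquad p(35)>0.587,\qquad p(50)<0.666,$$
so $p>0.1$ throughout. Endpoint bounds on intervals of length $5$ give $p<0.9$ on $[35,50]$. There $65^2pp'>-99$, while $0.6f>120$. This proves (iii).

For (ii), the bound $P>0.1$ on $D_2$ follows from $p>0.1$ by monotonicity. Both $f_h$ and $f_n$ decrease in $m$, because $k_m>1.9>\max\{k_h,k_n\}$ on $[0,115]$. It is therefore enough to check the upper boundaries of $D_1$ and $D_2$. The table does this for $v\le50$. For $v\ge50$ and $m=m_*$, both functions increase in $v$, since
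$$\alpha_m'>0.084,\quad \alpha_n'<0.01,\quad|\beta_n'|<0.001,\quad\beta_h'<0.011,\quad|\alpha_h'|<0.001 .$$

For (iv), the table covers the first two inequalities on $[0,50]$. We have $\overline E(50)<460$. On $[50,55]$ we have $P(v,\underline m)>0$ and
$$X'\le C\overline u(50)-\Phi(55,\underline m(50))<-300 .$$
This gives the assertions on that interval.

Finally, $\partial_m\Phi>0$ is equivalent to
$$\psi(m):=\frac{m^2(1-m)}{N(m)^3}>\frac{0.18(v+12)}{115-v}.$$
The function $\psi$ increases on $(0,0.4]$ and exceeds $0.39$ on $[0.4,m_*]$. Also $\psi(0.05)>0.07$ and $\psi(0.1)>0.23$. For $v\le15$ the right side is below $0.05$. For $15\le v\le55$ it is below $0.21$, and $\underline m(v)>0.1$. This proves (iv). $\square$
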